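\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[letterpaper,margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{procedure}{Procedure}
\newcommand{\md}{\mathrm{mdFWER}}
\def\qed{\rule{2mm}{2mm}}

\begin{document}

\title{A Short Proof of Directional Error Control\\ in Fixed Sequence Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns two-sided hypotheses that are tested in a prescribed order until the first acceptance, with a sign reported for each rejection. Grandhi, Guo and Romano gave three sets of conditions under which every test may be run at level $\alpha$ while the mixed directional familywise error rate (mdFWER) remains at most $\alpha$. We obtain all three results from one telescoping sum. The proof uses no induction and treats the first true null hypothesis like the false ones before it. It also shows that the multivariate monotone likelihood ratio condition in their final theorem can be dropped once the statistics are oriented by the signs of their parameters. Positive dependence is taken in the form that the original proofs use. We show by example that the form displayed in the original assumptions does not suffice.
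\end{abstract}

\section{Introduction}

A rejection of $\theta=0$ in favor of $\theta\ne0$ is usually reported together with a sign for $\theta$. If $\theta\neq0$ and the reported sign is wrong, a directional, or type 3, error has been made. When several hypotheses are tested, the probability of at least one error of type 1 or type 3 is called the mixed directional familywise error rate (mdFWER). For independent statistics with suitable marginal distributions, Shaffer (1980) proved that Holm's procedure controls the mdFWER, and Finner (1999) extended this to a large class of closed procedures. Further stepwise methods are given by Guo and Romano (2015). Heller and Solari (2024) treat closed testing by conditioning on the observed signs, which gives a short proof under independence.

Hypotheses often come with an order, as the doses or endpoints of a clinical trial do. Testing them in that order at level $\alpha$, and stopping at the first acceptance, controls type 1 errors under any dependence (Maurer et al., 1995). Grandhi, Guo and Romano (2019), hereafter GGR, showed that this fails for the mdFWER. Their main result is that control is restored by a monotone likelihood ratio together with independence or positive dependence. It comes in three versions, their Theorems 2, 3 and 4 (we use the numbering of the arXiv text). The proofs pass through four lemmas, two propositions on the cases of two and three hypotheses, and four inductions. We know of no other proof under dependence.

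Here we derive all three versions from the following observation. Orient each statistic by the sign of its parameter, and give the first true null either orientation. Follow the statistics, up to and including that null, until one fails to be significantly positive. Given where this happens, that statistic is significantly negative with probability at most $(\alpha/2)/(1-\alpha/2)$. The probability that it never happens is at most $\alpha/2$, because the null statistic is among those examined. These two bounds combine to exactly $\alpha$.

The ingredients have precedents. The marginal inequality we need is an instance of Assumption A.2 and Lemma 1 of Guo and Romano (2015), and of uniform validity in Zhao, Small and Su (2019). Our one-step bound is Lemma 5 of GGR with the constant $\alpha/(2-\alpha)$ in place of $\alpha$; the smaller constant occurs in their proof but is not kept. Their Remark 2 already views a true null as a limit of false nulls, and reaches the bound $3\alpha/2$. Lynch et al.\ (2017) use telescoping along a fixed sequence for the false discovery rate. What we add is that the smaller constant pays exactly for the second tail of the true null, so that the separate analysis of that null disappears.

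We work in the setting of GGR. The ordered hypotheses are
\[
H_i:\theta_i=0\quad\text{vs.}\quad H_i':\theta_i\ne0,\qquad i=1,\ldots,n.
\]
The statistic $T_i$ has a continuous distribution function $F_{\theta_i}$, where $F_0$ is symmetric about zero and $F_\theta(x)$ is non-increasing in $\theta$. Its $p$-value is $P_i=2F_0(-|T_i|)$, and $0<\alpha<1$. Let $i_0$ be the index of the first true null, with $i_0=n+1$ if there is none. The \emph{oriented statistics} are $X_i=s_iT_i$, where $s_i$ is the sign of $\theta_i$ if $\theta_i\ne0$ and is any fixed element of $\{-1,1\}$ if $\theta_i=0$.

Section 2 covers arbitrary dependence, for completeness. Section 3 states the main theorem and recovers the three results of GGR. Section 4 explains why their dependence assumptions cannot be read literally. Section 5 concludes, and Section 6 contains the proofs, none of which relies on a cited result.

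\section{The mdFWER Under Arbitrary Dependence}

One procedure, with critical constants $\alpha_1,\ldots,\alpha_n\in(0,1)$, is studied throughout.

\begin{procedure}[Fixed sequence testing with signs]\label{proc}
For $i=1,\ldots,n$ in turn:
\begin{itemize}
\item if $P_i\le\alpha_i$, reject $H_i$, declare that $\theta_i$ has the sign of $T_i$, and go on;
\item if $P_i>\alpha_i$, stop without further rejections.
\end{itemize}
\end{procedure}

\begin{theorem}[GGR, Theorem 1]\label{thm:arb}
Let $\alpha_i=\alpha/2^{i-1}$ in Procedure \ref{proc}.
\begin{itemize}
\item[(i)] $\md\le\alpha$ for every joint distribution of the statistics.
\item[(ii)] If any one constant is increased, then $\md>\alpha$ for some joint distribution with $T_i\sim N(\theta_i,1)$.
\end{itemize}
\end{theorem}

This result is not used below. It explains why the unadjusted constants $\alpha_i=\alpha$ call for some assumption on the dependence.

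\section{The mdFWER Control Under Independence and Positive Dependence}

In this section and the next, $\alpha_i=\alpha$ for all $i$. The condition on the marginals is Assumption 2 of GGR.

\begin{assumption}[Monotone likelihood ratio]\label{a:mlr}
The $F_\theta$ have densities $f_\theta$ such that $f_{\theta'}(x)f_{\theta}(y)\le f_{\theta'}(y)f_{\theta}(x)$ whenever $\theta<\theta'$ and $x<y$.
\end{assumption}

\begin{definition}[Positive dependence]\label{def}
A random vector $Z$ is positively dependent on a random variable $Y$ if $E\{\phi(Z)\mid Y\le u\}$ is non-decreasing in $u$, where defined, for every bounded coordinatewise non-decreasing function $\phi$.
\end{definition}

This holds under independence. It also holds under positive regression dependence (Lehmann, 1966; Benjamini and Yekutieli, 2001), which asks that $E\{\phi(Z)\mid Y=y\}$ be non-decreasing in $y$: the average of such a function over $y\le u$ is non-decreasing in $u$.

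Let $k$ be the first index with $F_{\theta_k}=F_0$, and let $k=n$ if there is none. Thus $k\le i_0$, and $k=\min(i_0,n)$ when distinct parameters give distinct distributions.

\begin{assumption}\label{a:dep}
For some choice of the free signs, $(X_1,\ldots,X_{j-1})$ is positively dependent on $X_j$ for each $j=2,\ldots,k$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:mlr} and \ref{a:dep}, Procedure \ref{proc} with all $\alpha_i=\alpha$ has $\md\le\alpha$. If no $T_i$ has distribution $F_0$, then $\md\le\alpha/(2-\alpha)$.
\end{theorem}

We next list the dependence assumptions of GGR under their original numbers, with positive dependence as in Definition \ref{def} (see Section 4). The last three are void when $i_0=n+1$.
\begin{itemize}
\item[(A3)] The vector $(X_i:\theta_i\ne0)$ is positively dependent on each of its coordinates.
\item[(A4)] $T_{i_0}$ is independent of $(T_1,\ldots,T_{i_0-1})$.
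\item[(A5)] For $0\le j<i_0$, conditionally on $T_1,\ldots,T_j$, the vector $(T_1,\ldots,T_{i_0-1})$ is positively dependent on $T_{i_0}$.
\item[(A7)] For $1\le j<i_0$, conditionally on $T_1,\ldots,T_{j-1}$, the ratio of the density of $T_j$ to that of $T_{i_0}$ is non-decreasing.
\end{itemize}

\begin{corollary}[GGR, Theorems 2, 3 and 4]\label{cor}
Under Assumption \ref{a:mlr}, Procedure \ref{proc} with all $\alpha_i=\alpha$ has $\md\le\alpha$, for any configuration of true and false nulls, in each of the following cases:
\begin{itemize}
\item[(i)] the statistics are mutually independent;
\item[(ii)] (A3) and (A4) hold;
\item[(iii)] (A3), (A5) and (A7) hold.
\end{itemize}
\end{corollary}

\begin{remark}\rm
Only the unconditional case $j=0$ of (A5) is used. The multivariate monotone likelihood ratio condition (A7) serves only to ensure that $\theta_1,\ldots,\theta_{i_0-1}>0$. It can therefore be dropped if (A5) is imposed on the oriented statistics, as (A3) is. In particular, the bound $3\alpha/2$ in Remark 2 of GGR improves to $\alpha$.
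\end{remark}

\begin{remark}\rm
Let the $T_i\sim N(\theta_i,1)$ be jointly normal, and suppose that $X_1,\ldots,X_k$ have correlations $\rho_{ij}\ge0$. The vector $(X_i-\rho_{ij}X_j)_{i<j}$ is independent of $X_j$, so Assumption \ref{a:dep} holds. No equalities among the correlations, such as the one in Remark 4 of GGR, are needed. Like (A3), this condition involves the signs of the parameters as well as the correlations of the $T_i$.
\end{remark}

\section{Further Remarks on Positive Dependence}

Conditions (A3) and (A5) differ in two respects from the displays in Assumptions 3 and 5 of GGR. First, those displays condition on an upper tail $\{Y\ge u\}$. The proofs of their Lemma 5, Proposition 1 (Case I) and Proposition 2 apply them to lower tails, as in Definition \ref{def}. Positive regression dependence implies both forms, but the two are not equivalent (Esary and Proschan, 1972). Second, their Assumption 5 lists only $j\ge1$. It is introduced as a strengthening of the usual unconditional property, however, and their Proposition 1 uses the case $j=0$.

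The next result shows that the literal displays are insufficient.

\begin{proposition}\label{prop}
Each of the following occurs for some statistics $T_i\sim N(\theta_i,1)$ such that $E\{\phi(T_1,\ldots,T_n)\mid T_j\ge u\}$ is non-decreasing in $u$ for all $j$ and all bounded non-decreasing $\phi$:
\begin{itemize}
\item[(i)] all $\theta_i>0$, and the mdFWER exceeds any prescribed number less than one;
\item[(ii)] $n=2$, $\theta_1>0=\theta_2$, and $\md>\alpha$.
\end{itemize}
\end{proposition}

By (i), Theorems 3 and 4 of GGR fail if (A3) is read with upper tails. In (ii), conditions (A3) and (A7) hold, and so does the case $j=1$ of (A5). Hence their Theorem 4 also fails if (A5) is read with upper tails, or without the case $j=0$. Corollary \ref{cor} states these theorems under the reading that their original proofs require.

\section{Conclusions}

The mdFWER control of the unadjusted fixed sequence procedure rests on one inequality, applied at every index up to the first true null and then summed. This covers independence and both positive dependence settings of GGR, under weaker hypotheses. The argument never compares the marginals of two different statistics, so Theorem \ref{thm:main} remains valid when the family $F_\theta$ varies with $i$.

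\section{Proofs}

Let $\Phi$ be the standard normal distribution function, and put
\[
c=\min\{x:F_0(x)=1-\alpha/2\},\qquad \beta=\frac{\alpha/2}{1-\alpha/2}.
\]
Then $c>0$ and $\alpha/2<\beta<\alpha$, and $P_i\le\alpha$ if and only if $|X_i|\ge c$.

\bigskip
\noindent{\sc Proof of Theorem \ref{thm:arb}.}
(i) An error requires a wrong sign at some $i<i_0$, or the rejection of $H_{i_0}$. By stochastic monotonicity, $\Pr(P_i\le\alpha_i,\,X_i<0)\le\alpha_i/2$. Hence $\md\le\sum_{i<i_0}\alpha/2^{i}+\alpha/2^{i_0-1}=\alpha$.

(ii) As in GGR, we nest the rejection regions. Let $\alpha_m>\alpha/2^{m-1}$ be the increased constant, and write
\[
q_i=\Phi^{-1}(1-\alpha_i/2),\qquad a_i=\Phi(\theta_i-q_i),\qquad r_i=a_i+\Phi(-\theta_i-q_i).
\]
Set $\theta_i=0$ for $i\ge m$, so that $r_m=\alpha_m$. For $i=m-1,\ldots,1$, choose $\theta_i$ so that $a_i=r_{i+1}$. At each step $r_{i+1}>\alpha_i/2$, which gives $\theta_i>0$, so that the power $r_i$ exceeds $\alpha_i$. With $U$ uniform on $(0,1)$, let
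\[
T_i=\theta_i+\Phi^{-1}\big((U-a_i)\bmod 1\big)\sim N(\theta_i,1).
\]
Up to null sets, $\{T_i\ge q_i\}=\{U\le a_i\}$ and $\{|T_i|\ge q_i\}=\{U\le r_i\}$. For $i<m$, a correctly signed rejection of $H_i$ is therefore followed by a rejection of $H_{i+1}$. Since $H_m$ is true, every rejection of $H_1$ leads to an error, and $\md=r_1>\alpha$. ~\qed

\bigskip
\noindent{\sc Proof of Theorem \ref{thm:main}.}
Fix $j\le k$. The functions $g(x)=f_{\theta_j}(s_jx)$ and $h(x)=f_0(s_jx)$ are densities of $X_j$ and of $F_0$. By Assumption \ref{a:mlr}, $g(x)h(y)\le g(y)h(x)$ for $x<y$. Integrating over $x\le-c<y<c$ gives $(1-\alpha)\Pr(X_j\le-c)\le(\alpha/2)\Pr(|X_j|<c)$, that is,
\begin{equation}\label{eq:marg}
\Pr(X_j\le-c)\le\beta\Pr(X_j<c).
\end{equation}
Let $A_j=\{X_1\ge c,\ldots,X_j\ge c\}$, with $A_0$ the whole sample space. By Assumption \ref{a:dep}, $\Pr(A_{j-1}\mid X_j\le-c)\le\Pr(A_{j-1}\mid X_j<c)$. Multiplying by (\ref{eq:marg}),
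\begin{equation}\label{eq:step}
\Pr(A_{j-1},\,X_j\le-c)\le\beta\Pr(A_{j-1},\,X_j<c)=\beta\{\Pr(A_{j-1})-\Pr(A_j)\}.
\end{equation}
(If $\Pr(X_j\le-c)=0$, then (\ref{eq:step}) is trivial.)

Outside $A_k$ there is a first $j\le k$ with $X_j<c$. The hypotheses before $H_j$ are false and have been rejected with the correct signs. Unless $X_j\le-c$, the procedure now stops without error. Summing (\ref{eq:step}) over $j\le k$ therefore gives
\[
\Pr(\text{an error occurs and } A_k \text{ does not})\le\beta\{1-\Pr(A_k)\}.
\]
If no $T_i$ has distribution $F_0$, then $k=n$ and all decisions on $A_k$ are correct, so $\md\le\beta$. Otherwise $\Pr(A_k)\le\Pr(X_k\ge c)=\alpha/2$, and
\[
\md\le\beta+(1-\beta)\Pr(A_k)\le\beta\Big(1-\frac\alpha2\Big)+\frac\alpha2=\alpha. \quad\qed
\]

\bigskip
\noindent{\sc Proof of Corollary \ref{cor}.}
We check Assumption \ref{a:dep}. It is immediate in case (i). In the other cases (A3) supplies it at all indices below $i_0$, which leaves only the index $k$ when $k=i_0$. In case (ii), this is covered by (A4). In case (iii), it is the unconditional part of (A5) with $s_k=1$, provided that $\theta_j>0$ for $j<k$.

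That proviso follows from (A7). Let $F$ and $G$ be the conditional distribution functions of $T_j$ and $T_k$ given $T_1,\ldots,T_{j-1}$. Integrating the likelihood ratio inequality over $x\le t<y$ gives $F(t)\{1-G(t)\}\le\{1-F(t)\}G(t)$, so $F\le G$. Taking expectations, $F_{\theta_j}\le F_0$. Since $F_{\theta_j}\ne F_0$ for $j<k$, we have $\theta_j>0$. ~\qed

\bigskip
\noindent{\sc Proof of Proposition \ref{prop}.}
Let $U,V_1,\ldots,V_n$ be independent and uniform on $(0,1)$. For constants $e_j\in[0,1)$, define
\[
W_j=\begin{cases}V_j,&V_j\le e_j,\\ e_j+(1-e_j)U,&V_j>e_j,\end{cases}
\qquad T_j=\theta_j+\Phi^{-1}(W_j).
\]
Each $W_j$ is uniform and is a non-decreasing function of $(U,V_j)$. Up to a null set,
\[
\{W_j\ge w\}=\{V_j\ge\min(w,e_j)\}\cap\{U\ge(w-e_j)/(1-e_j)\}.
\]
Given this event, $U,V_1,\ldots,V_n$ remain independent, and each is uniform on an interval $(b,1)$ with $b$ non-decreasing in $w$. This proves the upper tail property.

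(i) Take all $\theta_j=\theta>0$ and all $e_j=e=\Phi(-c-\theta)$. On the event $\{U\ge\Phi(c-\theta)\}$, we have $T_j\le-c$ if $V_j\le e$, and $T_j\ge c$ otherwise. Every hypothesis is then rejected, so
\[
\md\ge\Phi(\theta-c)\{1-(1-e)^n\}.
\]
Choose $\theta$ large, and then $n$ large.

(ii) Take $e_1=0$, $e_2=\alpha/2$ and $\theta_2=0$, and choose $\theta_1>0$ with $\Phi(\theta_1-c)=\beta$. If $T_1\ge c$, then $1-U\le\beta$, so either $W_2\le\alpha/2$ or $1-W_2=(1-\alpha/2)(1-U)\le\alpha/2$. In both cases the true null $H_2$ is rejected. If $T_1\le-c$, a wrong sign is reported. Hence $\md=\Pr(|T_1|\ge c)>\alpha$. ~\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}\small

\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

\item Esary, J. D. and Proschan, F. (1972). Relationships among some concepts of bivariate dependence. \emph{Ann. Math. Statist.} 43, 651--655.

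\item Finner, H. (1999). Stepwise multiple test procedures and control of directional errors. \emph{Ann. Statist.} 27, 274--289.

\item Grandhi, A., Guo, W. and Romano, J. P. (2019). Control of directional errors in fixed sequence multiple testing. \emph{Statist. Sinica} 29, 1047--1064. arXiv:1602.02345.

\item Guo, W. and Romano, J. P. (2015). On stepwise control of directional errors under independence and some dependence. \emph{J. Statist. Plann. Inference} 163, 21--33. arXiv:1602.02854.

\item Heller, R. and Solari, A. (2024). Simultaneous directional inference. \emph{J. R. Stat. Soc. B} 86, 650--670. arXiv:2301.01653.

\item Lehmann, E. L. (1966). Some concepts of dependence. \emph{Ann. Math. Statist.} 37, 1137--1153.

\item Lynch, G., Guo, W., Sarkar, S. K. and Finner, H. (2017). The control of the false discovery rate in fixed sequence multiple testing. \emph{Electron. J. Stat.} 11, 4649--4673.

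\item Maurer, W., Hothorn, L. and Lehmacher, W. (1995). Multiple comparisons in drug clinical trials and preclinical assays: a-priori ordered hypotheses. In \emph{Biometrie in der chemisch-pharmazeutischen Industrie} 6 (J. Vollmar, ed.), 3--18. Fischer, Stuttgart.

\item Shaffer, J. P. (1980). Control of directional errors with stagewise multiple test procedures. \emph{Ann. Statist.} 8, 1342--1347.

\item Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. \emph{J. Amer. Statist. Assoc.} 114, 1291--1304. arXiv:1703.09787.

\end{list}

\end{document}
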